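\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}
\newcommand{\sA}{\mathsf A}\newcommand{\sL}{\mathsf L}
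\newcommand{\sE}{\mathsf E}\newcommand{\sF}{\mathsf F}
\newcommand{\sx}{\mathsf x}\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}\newcommand{\sw}{\mathsf w}
\newcommand{\sr}{\mathsf r}\newcommand{\sq}{\mathsf q}
\newcommand{\st}{\mathsf t}\newcommand{\pp}{\mathsf p}
\newcommand{\bb}{\mathsf b}

\title[Iteration counts for forward-partial inverse-half-forward splitting]
{Uniformly averaged powers and iteration counts for
forward-partial inverse-half-forward splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 47H09, 65K05, 90C25, 49M29.}

\begin{document}

\begin{abstract}
Forward-partial inverse-half-forward splitting solves constrained total
variation least-squares problems with a step-size that is independent of
the data matrix. We ask whether the size of this matrix also disappears
from the number of iterations. We first prove that, for separable
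inclusions in finite dimension, all the powers of the iteration operator
are averaged with one and the same constant. This constant depends
neither on the nonlinear scalar operators nor on the scaling of the rows
of the matrix. It follows that the residual of the last iterate is
$O(1/n)$, uniformly in these data, instead of $O(1/\sqrt n)$. This covers
the method of partial inverses for monotropic programs. We then answer
the question for almost all data. Multiplying the matrix by a large
factor $\kappa$ delays convergence by a number of iterations of exact
order $\kappa$, after which convergence is linear with a ratio
independent of $\kappa$. A scalar change of variable removes this delay
and keeps both the step-size and the cost of an iteration.
\par\bigskip
\noindent\textbf{Keywords.} {\it Partial inverse, splitting algorithms,
averaged operators, convergence rates, fused LASSO.}
\end{abstract}

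\maketitle

\section{Introduction}

This paper concerns the number of iterations that the forward-partial
inverse-half-forward splitting (FPIHF) of Brice\~no-Arias, Chen,
Rold\'an, and Tang \cite{BCRT} needs on the inclusion below. A vector in
a direct sum of two spaces is written $x=(x',x'')$.

\begin{pro}\label{prob:main}
Let $m\ge1$ and $k\ge0$ be integers, set $\HH=\R^m\oplus\R^k$, and let
$\beta,\mu,L>0$. For every $i\in\{1,\ldots,m\}$, let
$A_i\colon\R\to2^{\R}$ be maximally monotone and let $C_i\colon\R\to\R$
be $\beta$-cocoercive. Let $C_0\colon\R^k\to\R^k$ be $\beta$-cocoercive
and $\mu$-strongly monotone, let $S\in\R^{m\times m}$ be skew-symmetric
with $\|S\|\le L$, let $V_0$ be a vector subspace of $\HH$, and let
$D\in\R^{k\times k}$ be diagonal and positive definite. Set
\begin{equation}
\begin{cases}
A\colon x\mapsto A_1x_1\times\cdots\times A_mx_m\times\{0\}\\
B\colon x\mapsto(Sx',0)\\
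C\colon x\mapsto(C_1x_1,\ldots,C_mx_m,C_0x'')\\
V=\menge{(x',Dx'')}{x\in V_0}.
\end{cases}
\end{equation}
The task is to find $x\in\HH$ such that $0\in Ax+Bx+Cx+N_Vx$.
\end{pro}

With $k=0$, Problem~\ref{prob:main} contains the optimality conditions of
linear programs, of convex network flows, and of general monotropic
programs \cite{Rock}. Our motivation is the instance used in the
experiments of \cite[Section~5]{BCRT},
\begin{equation}\label{e:TV}
\min_{\sx\in\Omega}\Big(\frac{\alpha_1}{2}\|\sA\sx-\bb\|^2
+\alpha_2\|\sL\sx\|_1\Big),
\end{equation}
where $\Omega$ is a box and $\sL$ is the discrete gradient. There
$\sA\sx$ is treated as a new variable, so that $\sA$ enters only through
the subspace $V$. As a result the step-size is independent of $\|\sA\|$,
unlike that of the methods in \cite{Condat,Vu}. The experiments take
$\sA=\kappa\sA_0$, with $\sA_0$ random and four values of $\kappa$, and
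the iteration counts of FPIHF show no upward trend in $\kappa$. No rate
is proved in \cite{BCRT}, and the variants in \cite{Roldan} aim at the
cost of one iteration. This leaves the following question: \emph{does the
size of $\sA$ disappear from the number of iterations, or only from the
step-size?}

Two kinds of estimates are available. In the case of a general averaged
operator, the residual of the $n$th iterate is $O(1/\sqrt n)$. As a
worst-case bound this is sharp, already for the proximal point algorithm
in the plane \cite{BrezisLions,GuYang}. The order $1/n$ is known for the
proximal point and forward-backward methods in convex minimization and
for Douglas--Rachford splitting on the real line
\cite{BrezisLions,DavisYin}. It can also be obtained by changing the
iteration, as in Halpern's method \cite{Lieder}. These results do not
give the order $1/n$ for FPIHF: the operator $B$ is skew, and the partial
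inverse of a subdifferential need not be a subdifferential.

In the polyhedral case, the error bound of \cite{Robinson} yields linear
convergence, with constants that depend on all the data. Finer analyses
of primal-dual methods \cite{LuYang,DILY} separate a first, slow stage
from a linear one. They bound the first stage by a multiple of
$\delta^{-2}$, where $\delta$ measures how close the solution is to a
change of active set. In \eqref{e:TV} the solutions have size $1/\kappa$,
so an estimate of this type gives $\kappa^2$ at best. This is the very
factor that the subspace formulation was meant to avoid. For linear
programs, a different algorithm whose complexity is governed by the
constraint subspace is given in \cite{CHTV}.

Our main result, Theorem~\ref{teo:main}, states that all the powers of
the FPIHF operator are averaged with a common constant. This constant is
independent of $D$ and of the operators $A_i$ and $C_i$. Hence the
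residual of the unmodified method is $O(1/n)$, uniformly in these data
and without any polyhedrality. To our knowledge this is new even for
Spingarn's method \cite{Spingarn}. With this tool we answer the question
for almost all data in \eqref{e:TV} (Theorem~\ref{teo:TV}). For large
$\kappa$, FPIHF reaches the accuracy $\varepsilon$ in
\[
O\big(\kappa+\log(1/\varepsilon)\big)
\]
iterations, and the term $\kappa$ cannot be improved. If the same method
is run in the variable $\sqrt\kappa\,\sx$, it converges linearly from the
start, with constants independent of $\kappa$. Our constants are
exponential in the dimension, so these results describe the dependence on
$\kappa$ and $\varepsilon$ for a fixed $\sA_0$.

Several ideas come from earlier work. The inequality in
Theorem~\ref{teo:main} has the form of the one proved in \cite{KKM} for
products of orthogonal projections onto finitely many subspaces. Sorting
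coordinates into large and small ones at a gap is borrowed from
\cite{VavasisYe}, and bounds that are uniform over diagonal weights
appear in \cite{Stewart}. Rescaling primal against dual variables is
common in solvers \cite{PDLP,FougnerBoyd}.

Section~\ref{sec:prelim} contains the notation and a lemma from linear
algebra. The main theorem is proved in Section~\ref{sec:main} and applied
to convex optimization in Section~\ref{sec:appl}. Section~\ref{sec:TV} is
devoted to \eqref{e:TV}.

\section{Notation and preliminaries}\label{sec:prelim}

All spaces are Euclidean, with scalar product $\scal{\cdot}{\cdot}$, and
we follow the terminology of \cite{BC}. In particular,
$J_A=(\id+A)^{-1}$ is the resolvent of $A$, and $\iota_X$ and $N_X$ are
the indicator function and the normal cone of $X$. An operator $C$ is
$\beta$-cocoercive if $\scal{x-y}{Cx-Cy}\ge\beta\|Cx-Cy\|^2$ for all $x$
and $y$, and $\mu$-strongly monotone if
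$\scal{x-y}{Cx-Cy}\ge\mu\|x-y\|^2$. Given $\Gamma>0$, an operator $T$ is
$\Gamma/(1+\Gamma)$-averaged if and only if, for all $z$ and $\tilde z$,
\begin{equation}
\|(z-Tz)-(\tilde z-T\tilde z)\|^2\le
\Gamma\big(\|z-\tilde z\|^2-\|Tz-T\tilde z\|^2\big)
\end{equation}
\cite[Proposition~4.35]{BC}. We write $P$ and $Q$ for the orthogonal
projections onto $V$ and $V^\bot$.

\begin{prop}[Hoffman \cite{Hoffman}]\label{p:hoffman}
For every matrix $G$ there exists $H>0$ such that, for every $g$ for
which $X=\{\xi\mid G\xi\le g\}$ is nonempty and every $\xi$, we have
$\dist(\xi,X)\le H\|(G\xi-g)_+\|$.
\end{prop}

The next lemma rounds the small coordinates of a vector to zero, inside a
given subspace and uniformly over diagonal scalings of the second block.

\begin{lem}\label{l:round}
Let $W$ be a vector subspace of $\R^{2m}\oplus\R^{2k}$ and let
$\Lambda\ge1$. There exists $\Theta\ge\Lambda$, depending only on $W$ and
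$\Lambda$, with the following property. Let $\Delta\in\R^{2k\times2k}$ be
diagonal and positive definite, set
$W_\Delta=\menge{(\omega',\Delta\omega'')}{\omega\in W}$, let
$\zeta\in W_\Delta$, and let $\sigma>0$. Then there exist
$\tau\in[\Lambda\sigma,\Theta\sigma]$ and $\hat\zeta\in W_\Delta$ such
that:
\begin{enumerate}
\item\label{l:r1} $\|\hat\zeta'-\zeta'\|\le\tau/\Lambda$.
\item\label{l:r2} Every nonzero coordinate of $\hat\zeta'$ has modulus at
least $2\tau$.
\item\label{l:r3} If $\omega\in W_\Delta$ and
$\|\omega'-\hat\zeta'\|\le\tau$, then
$\|\hat\zeta''\|\le(4k+2)\|\omega''\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Set $X=\{\omega'\mid\omega\in W\}$ and $Y=\{\eta\mid(0,\eta)\in W\}$.
Take a matrix whose columns form a basis of $\Delta Y$. Let $J$ index the
rows of a minor of order $\dim Y$ with largest modulus, with
$J=\varnothing$ if $Y=\{0\}$. Every $\eta\in\R^{2k}$ agrees on $J$ with
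exactly one vector $I\eta\in\Delta Y$. Cramer's rule gives
$\|I\eta\|_\infty\le\sum_{j\in J}|\eta_j|$, and so
$\|I\eta\|\le2k\|\eta\|$.

Since $\Delta$ is diagonal, restriction to $J$ is also a bijection from
$Y$ onto $\R^J$. Thus, for every $\xi\in X$, there is a unique
$R\xi\in\R^{2k}$ that vanishes on $J$ and satisfies $(\xi,R\xi)\in W$.
The map $R$ is linear and is determined by $W$ and $J$. By uniqueness,
\begin{equation}\label{e:lift}
(\forall\omega\in W_\Delta)\quad
\|\Delta R\omega'\|=\|\omega''-I\omega''\|\le(2k+1)\|\omega''\|.
\end{equation}

Set $d=2(m+k)$, let $\ell_1,\ldots,\ell_d\colon X\to\R$ be the
coordinates of $\xi\mapsto(\xi,R\xi)$, and, for
$G\subset\{1,\ldots,d\}$, let $X_G\subset X$ be the common kernel of
$(\ell_i)_{i\in G}$. There are finitely many sets $J$ and $G$. Hence
there exists $H\ge1$, depending only on $W$, such that
$\max_i\|\ell_i\|\le H$ and
$\dist(\xi,X_G)\le H\max_{i\in G}|\ell_i(\xi)|$ for all $\xi\in X$ and
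all $G$, where $\max\varnothing=0$.

Set $\tau_j=\Lambda\sigma(3H^2\Lambda)^j$ and
$\Theta=\Lambda(3H^2\Lambda)^d$. The $d+1$ intervals
$\left]\tau_j/(H\Lambda),3H\tau_j\right]$, $0\le j\le d$, are disjoint,
so one of them contains none of the numbers $|\ell_i(\zeta')|$. Let
$\tau$ be the corresponding $\tau_j$ and set
$G=\{i\mid|\ell_i(\zeta')|\le\tau/(H\Lambda)\}$. Let $\hat\xi$ be the
projection of $\zeta'$ onto $X_G$ and set
$\hat\zeta=(\hat\xi,\Delta R\hat\xi)$. Then \ref{l:r1} holds. Moreover,
$\ell_i(\hat\xi)=0$ if $i\in G$, and
$|\ell_i(\hat\xi)|\ge3H\tau-H\tau=2H\tau$ otherwise, which gives
\ref{l:r2}. For $\omega$ as in \ref{l:r3}, it follows that
$|\ell_i(\hat\xi)|\le2|\ell_i(\omega')|$ for every $i$. Since $\Delta$ is
diagonal, $\|\Delta R\hat\xi\|\le2\|\Delta R\omega'\|$, and
\eqref{e:lift} yields \ref{l:r3}.
\end{proof}

\section{Main result}\label{sec:main}

We study the explicit form of FPIHF given in \cite[Corollary~3.3]{BCRT},
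on the whole range of step-sizes allowed there.

\begin{algo}\label{algo}
In the setting of Problem~\ref{prob:main}, let
$(x_0,y_0)\in V\times V^\bot$, let
\begin{equation}\label{e:chi}
0<\gamma<\chi=\frac{4\beta}{1+\sqrt{1+16\beta^2L^2}},
\end{equation}
and iterate
\begin{equation}\label{e:algo}
\left\lfloor
\begin{aligned}
&\text{for }n=0,1,\ldots\\
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma P(B+C)x_n\big)\\
&x_{n+1}=Pp_n+\gamma PB(x_n-Pp_n)\\
&y_{n+1}=y_n-Qp_n/\gamma.
\end{aligned}
\right.
\end{equation}
We set $z_n=x_n+\gamma y_n$ and call $\rho_n=\|z_n-z_{n+1}\|$ the
residual.
\end{algo}

With every $z\in\HH$ we associate the vectors
\begin{equation}\label{e:vars}
\begin{gathered}
x=Pz,\qquad y=Qz/\gamma,\qquad a=y-PBx,\qquad q=Cx,\\
p=J_{\gamma A}\big(z-\gamma P(Bx+q)\big),\qquad e=x-p,\qquad
v=a-Pq+e/\gamma.
\end{gathered}
\end{equation}
Then \eqref{e:algo} reads $z_{n+1}=Tz_n$, where
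\begin{equation}\label{e:T}
Tz=z-Pe+Qe+\gamma PBPe.
\end{equation}
When two points $z$ and $\tilde z$ are given, a dot denotes the
difference of the associated vectors. Thus $\dot z=z-\tilde z$,
$\dot p=p-\tilde p$, and so on. We also write $\dot z^+=Tz-T\tilde z$.
The last item below is a two-point version of the estimate behind
\cite[Theorem~2.3]{BD}, which is available because $B$ is linear.

\begin{prop}\label{p:basic}
The following hold.
\begin{enumerate}
\item\label{p:b1} For every $z\in\HH$, we have $v\in Ap$,
$\|e\|\le\|z-Tz\|$, and
\begin{equation}\label{e:res}
v+Bx+Cx-e/\gamma=y+Q(B+C)x\in V^\bot,\qquad
z-Tz=\gamma P(v+BPp+q)+Qp.
\end{equation}
\item\label{p:b2}
$\Fix T=\menge{x+\gamma Qv}{x\in V,\ v\in Ax,\ v+Bx+Cx\in V^\bot}$.
\item\label{p:b3} Let $z,\tilde z,\hat z\in\HH$, and let $\hat x$ and
$\hat a$ be associated with $\hat z$ by \eqref{e:vars}. Then
\begin{equation}\label{e:test}
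\scal{\dot z-\dot z^+}{\hat z}
=\gamma\big(\scal{\dot v+\dot q}{\hat x}+\scal{\dot p}{\hat a}\big).
\end{equation}
\item\label{p:b4} There exists $\nu>0$, depending only on
$(\gamma,\beta,L)$, such that, for all $z,\tilde z\in\HH$,
\begin{equation}\label{e:energy}
\|\dot z\|^2-\|\dot z^+\|^2\ge
\nu\big(\scal{\dot p}{\dot v}+\scal{\dot x}{\dot q}+\|\dot e\|^2\big).
\end{equation}
In particular, $T$ is nonexpansive.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:b1}: The argument of the resolvent in \eqref{e:vars} equals
$p+\gamma v$, so $v\in Ap$. The vectors $Pe$, $Qe$, and $PBPe$ are
pairwise orthogonal, so $\|e\|\le\|z-Tz\|$. The identities \eqref{e:res}
follow by substituting \eqref{e:vars} and \eqref{e:T}.

\ref{p:b2}: By \ref{p:b1} and \eqref{e:T}, $z\in\Fix T$ if and only if
$e=0$. In that case $v\in Ax$, $v+Bx+Cx\in V^\bot$, and $y=Qv$.
Conversely, if $z=x+\gamma Qv$ belongs to the set in \ref{p:b2}, then
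$z-\gamma P(B+C)x=x+\gamma v$, and hence $p=x$.

\ref{p:b3}: By \eqref{e:res}, the left-hand side equals
$\gamma\scal{\dot v+BP\dot p+\dot q}{\hat x}+\gamma\scal{\dot p}{\hat y}$.
It remains to note that
$\scal{BP\dot p}{\hat x}=-\scal{\dot p}{PB\hat x}$.

\ref{p:b4}: Set $u=P\dot p+\gamma Q\dot v=\dot z-P\dot e+Q\dot e$. Then
$\|\dot z-u\|=\|\dot e\|$ and $\|\dot z^+-u\|\le\gamma L\|\dot e\|$.
Since $B$ is skew, \eqref{e:res} gives
$\scal{\dot z-\dot z^+}{u}=\gamma\scal{\dot p}{\dot v}
+\gamma\scal{\dot x-P\dot e}{\dot q}$. Therefore
\begin{align*}
\|\dot z\|^2-\|\dot z^+\|^2
&=2\scal{\dot z-\dot z^+}{u}+\|\dot z-u\|^2-\|\dot z^+-u\|^2\\
&\ge2\gamma\scal{\dot p}{\dot v}+2\gamma\scal{\dot x}{\dot q}
+(1-\gamma^2L^2)\|\dot e\|^2-2\gamma\|\dot q\|\,\|\dot e\|.
\end{align*}
Condition \eqref{e:chi} means that $\gamma^2L^2+\gamma/(2\beta)<1$. Thus
$t=\sqrt{\gamma/(2\beta(1-\gamma^2L^2))}<1$, and cocoercivity yields
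$2\gamma\|\dot q\|\,\|\dot e\|\le
t\big(2\gamma\scal{\dot x}{\dot q}+(1-\gamma^2L^2)\|\dot e\|^2\big)$.
We can take $\nu=(1-t)\min\{2\gamma,1-\gamma^2L^2\}$.
\end{proof}

The general composition rule \cite{CY} gives for $T^n$ an averagedness
constant that tends to $1$. For Problem~\ref{prob:main} the best constant
stays away from $1$.

\begin{teo}\label{teo:main}
In the setting of Algorithm~\ref{algo}, there exists $\Gamma\ge1$,
depending only on $(V_0,S,\gamma,\beta,\mu,L)$, such that, for every
$n\in\N$ and all $z,\tilde z\in\HH$,
\begin{equation}\label{e:main}
\|(z-T^nz)-(\tilde z-T^n\tilde z)\|^2\le
\Gamma\big(\|z-\tilde z\|^2-\|T^nz-T^n\tilde z\|^2\big).
\end{equation}
In particular, $\Gamma$ is independent of $n$, of $D$, and of the
operators $A_1,\ldots,A_m,C_0,\ldots,C_m$.
\end{teo}

\begin{proof}
With the notation \eqref{e:vars}, define the linear map
\[
\Phi\colon\HH\to\R^{2m}\oplus\R^{2k}\colon
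z\mapsto\big((x',a'),(x'',a'')\big).
\]
It is a bijection onto the space of pairs $(x,a)$ such that $x\in V$ and
$a+Bx\in V^\bot$, with inverse $(x,a)\mapsto x+\gamma Qa$. Hence
$\|\Phi\|$ and $\|\Phi^{-1}\|$ are bounded in terms of $\gamma$ and $L$.
Let $W$ be the range of $\Phi$ when $D=\id$, which depends only on $V_0$
and $S$. We have $V^\bot=\{(y',D^{-1}y'')\mid y\in V_0^\bot\}$, and $B$
involves only the first block. Thus, for general $D$,
\begin{equation}
\ran\Phi=W_\Delta,\quad\text{where}\quad
\Delta=\operatorname{diag}(D,D^{-1}).
\end{equation}

Fix $n\ge1$ and $z,\tilde z\in\HH$. Dotted symbols with index $j$ refer
to the pair $(T^jz,T^j\tilde z)$. Set $\zeta_j=\Phi\dot z_j$ and
$E_j=\|\dot z_j\|^2-\|\dot z_{j+1}\|^2\ge0$. We have
\begin{gather*}
\dot p_j=\dot x_j-\dot e_j,\qquad
\dot v_j=\dot a_j-P\dot q_j+\dot e_j/\gamma,\qquad\dot v_j''=0,\\
\scal{\dot x_j}{\dot q_j}\ge
\max\big\{\beta\|\dot q_j\|^2,\mu\|\dot x_j''\|^2\big\}.
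\end{gather*}
In view of \eqref{e:energy}, there exists
$c\ge\max\{1,\|\Phi\|,\|\Phi^{-1}\|\}$, depending only on
$(\gamma,\beta,\mu,L)$, such that, for every $j$,
\begin{gather}
\scal{\dot p_j}{\dot v_j}+\scal{\dot x_j}{\dot q_j}\le cE_j,
\label{e:E1}\\
\max\big\{\|\dot p_j-\dot x_j\|,\|\dot v_j-\dot a_j\|,\|\dot q_j\|,
\|\dot p_j''\|,\|\zeta_j''\|\big\}\le c\sqrt{E_j}.\label{e:E2}
\end{gather}
Set
\[
c_1=c\big(1+(4k+3)c\big),\qquad c_2=\gamma\big(4c+2(4k+2)c^2\big),\qquad
\Lambda=2c\sqrt{c_1^2+2c_2}\ge2c,
\]
and let $\Theta$ be given by Lemma~\ref{l:round}. Take any $\sigma>0$
with $\sigma^2\ge\sum_{j<n}E_j$. Let $\tau$ and $\hat\zeta$ be provided
by the lemma for $\zeta_0$ and $\sigma$, and set
$\hat z=\Phi^{-1}\hat\zeta$. We claim that
\begin{equation}\label{e:trap}
(\forall j\in\{0,\ldots,n\})\quad
\|\dot z_j-\hat z\|^2\le\frac{c_1^2\tau^2}{\Lambda^2}
+2c_2\sum_{l<j}E_l\le\frac{\tau^2}{4c^2}.
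\end{equation}
The second inequality follows from $\sigma\le\tau/\Lambda$. We prove the
first by induction. By Lemma~\ref{l:round}\ref{l:r1}\&\ref{l:r3} and
\eqref{e:E2},
\[
\|\zeta_0-\hat\zeta\|\le\tau/\Lambda+(4k+3)\|\zeta_0''\|
\le\big(1+(4k+3)c\big)\tau/\Lambda,
\]
which settles the case $j=0$.

Suppose that \eqref{e:trap} holds for some $j<n$. Then
$\|\zeta_j-\hat\zeta\|\le\tau/2$. Since
$c\sqrt{E_j}\le c\sigma\le\tau/2$, \eqref{e:E2} yields
\begin{equation}\label{e:close}
\|\dot x_j-\hat x\|\le\tau,\qquad\|\dot p_j-\hat x\|\le\tau,\qquad
\|\dot v_j-\hat a\|\le\tau.
\end{equation}
Let $i\in\{1,\ldots,m\}$. By Lemma~\ref{l:round}\ref{l:r2} and
\eqref{e:close}, there exist $t_1,t_2,t_3\in[0,2]$ such that
$\hat x_i=t_1\dot x_{j,i}=t_2\dot p_{j,i}$ and
$\hat a_i=t_3\dot v_{j,i}$. The monotonicity of the scalar operators
$A_i$ and $C_i$ gives $\dot p_{j,i}\dot v_{j,i}\ge0$ and
$\dot x_{j,i}\dot q_{j,i}\ge0$. Hence
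\begin{equation}\label{e:block1}
(\dot v_{j,i}+\dot q_{j,i})\hat x_i+\dot p_{j,i}\hat a_i
\le4\dot p_{j,i}\dot v_{j,i}+2\dot x_{j,i}\dot q_{j,i}.
\end{equation}
By \eqref{e:E1} and the monotonicity of $C_0$, the sum over $i$ of the
right-hand sides is at most $4cE_j$. In the second block,
Lemma~\ref{l:round}\ref{l:r3} with $\omega=\zeta_j$ and \eqref{e:E2} give
\begin{equation}\label{e:block2}
\scal{\dot v_j''+\dot q_j''}{\hat x''}+\scal{\dot p_j''}{\hat a''}
\le2c\sqrt{E_j}\,\|\hat\zeta''\|\le2(4k+2)c^2E_j.
\end{equation}
Inserting \eqref{e:block1} and \eqref{e:block2} in \eqref{e:test}, we
obtain $\scal{\dot z_j-\dot z_{j+1}}{\hat z}\le c_2E_j$. Thus
\[
\|\dot z_{j+1}-\hat z\|^2
=\|\dot z_j-\hat z\|^2-E_j+2\scal{\dot z_j-\dot z_{j+1}}{\hat z}
\le\|\dot z_j-\hat z\|^2+2c_2E_j,
\]
and \eqref{e:trap} is proved.

It follows that $\|\dot z_0-\dot z_n\|\le\tau/c\le\Theta\sigma$. Letting
$\sigma^2$ decrease to $\sum_{j<n}E_j=\|\dot z_0\|^2-\|\dot z_n\|^2$, we
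obtain \eqref{e:main} with $\Gamma=\Theta^2$.
\end{proof}

Applied to two consecutive iterates, \eqref{e:main} says that the steps
of the algorithm cannot change direction without becoming shorter. A
bounded sequence cannot keep one direction for long, and this gives a
rate.

\begin{cor}\label{c:rate}
Suppose that Problem~\ref{prob:main} has a solution, and let $\Gamma$ be
as in Theorem~\ref{teo:main}. Then the sequence $(z_n)_{n\in\N}$ of
Algorithm~\ref{algo} converges to some $\bar z\in\Fix T$,
\begin{equation}\label{e:rate}
(\forall n\in\N)\quad\rho_n\le\frac{54\,\Gamma\dist(z_0,\Fix T)}{n+1},
\end{equation}
and $n\rho_n\to0$.
\end{cor}

\begin{proof}
Convergence follows from \cite[Corollary~3.3]{BCRT}, or from the fact
that $T$ is averaged and has a fixed point. Set $R=\dist(z_0,\Fix T)$ and
$u_j=z_j-z_{j+1}$. Since $T$ is nonexpansive, $(\rho_j)_{j\in\N}$ is
nonincreasing and the iterates lie in a ball of radius $R$.

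Fix $n$ with $\rho_n>0$, let $j\le n$, and set
$l=\lceil4R/\rho_j\rceil$. Since $\rho_j\le2R$, we have
$l\le6R/\rho_j$. Theorem~\ref{teo:main}, applied to $z_j$ and $z_{j+1}$,
gives $\|u_j-u_{j+i}\|^2\le\Gamma(\rho_j^2-\rho_{j+l}^2)$ for
$0\le i<l$. Moreover, $\|\sum_{i<l}u_{j+i}\|\le2R\le l\rho_j/2$.
Therefore
\[
l\rho_j\le l\rho_j/2+l\sqrt{\Gamma(\rho_j^2-\rho_{j+l}^2)},
\quad\text{that is,}\quad
\rho_{j+l}^2\le\Big(1-\frac1{4\Gamma}\Big)\rho_j^2.
\]
If $j+l\le n$, we deduce that
\[
\frac1{\rho_{j+l}}\ge\frac1{\rho_j}+\frac1{8\Gamma\rho_j}
\ge\frac1{\rho_j}+\frac{l}{48\Gamma R}.
\]
Start from $j=0$ and replace $j$ by $j+l$ as long as $j+l\le n$. We end
with an index such that $j\le n<j+l$ and $j\le48\Gamma R/\rho_j$. Hence
$n+1\le j+l\le54\Gamma R/\rho_n$, which is \eqref{e:rate}. The last
assertion follows by applying \eqref{e:rate} to the sequence started at
$z_{\lfloor n/2\rfloor}$.
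\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item The strong monotonicity of $C_0$ cannot be omitted. Take $m=k=1$,
$A_1=N_{\{0\}}$, $B=C=0$, and $V=\{(\xi,\kappa\xi)\mid\xi\in\R\}$. Then
$T$ is $\cos\vartheta$ times a rotation of angle
$\vartheta=\arctan(1/\kappa)$, so
$\rho_n=\sin\vartheta\cos^n\vartheta\,\|z_0\|$. For $\kappa=\sqrt n$ this
is at least $\|z_0\|/\sqrt{3(n+1)}$.
\item The same example, read with $m=2$ and $k=0$, shows that $\Gamma$
must depend on $V_0$. If we rotate it so that $V$ is fixed, it shows that
no constant works in \eqref{e:rate} for all nonseparable operators $A$.
\item When $k=0$ and $V=\HH$, the results apply to the methods of
\cite{BD} and, if $C=0$, of \cite{Tseng}.
\end{enumerate}
\end{rem}

\section{Applications}\label{sec:appl}

We begin with the method of partial inverses.

\begin{ejem}\label{ex:spingarn}
Let $f\colon x\mapsto\sum_{i=1}^mf_i(x_i)$, where each $f_i$ is proper,
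lower semicontinuous, and convex. Consider the monotropic program
$\min_{x\in V}f(x)$ and suppose that $\partial f+N_V$ has a zero. With
$k=0$, $A=\partial f$, and $B=C=0$, Algorithm~\ref{algo} is Spingarn's
method \cite{Spingarn}, and every $\gamma>0$ is admissible. Since $T$
depends on $(\gamma,A)$ only through $\gamma A$, we can choose $\Gamma$
depending on $V$ alone. By \eqref{e:res} and \eqref{e:rate}, the
subgradients $v_n\in\partial f(p_n)$ satisfy
\begin{equation}
\sqrt{\|Qp_n\|^2+\gamma^2\|Pv_n\|^2}=\rho_n
\le\frac{54\,\Gamma\dist(z_0,\Fix T)}{n+1}.
\end{equation}
Write $\bar z=\bar x+\gamma\bar y$. Since $\bar y\in\partial f(\bar x)$,
$x_{n+1}=Pp_n$, and $y_{n+1}=Qv_n$, we have
\[
\scal{\bar y}{Qp_n}\le f(p_n)-f(\bar x)
\le\scal{Pv_n}{x_{n+1}-\bar x}+\scal{y_{n+1}}{Qp_n}.
\]
Hence $|f(p_n)-f(\bar x)|=o(1/n)$, whereas the general estimate of
\cite{DavisYin} is $o(1/\sqrt n)$. For a linear program, the costs, the
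bounds, and (after a translation) the right-hand side can all be placed
in $f$. Then $\Gamma$ depends only on the kernel of the constraint
matrix.
\end{ejem}

We now turn to the formulation of \cite[Example~4.5]{BCRT}.

\begin{pro}\label{prob:comp}
Let $f\colon\R^N\to\left]-\infty,+\infty\right]$ and
$g\colon\R^M\to\left]-\infty,+\infty\right]$ be separable, proper, lower
semicontinuous, and convex. Let $h\colon\R^K\to\R$ be $\mu$-strongly
convex with a $\beta^{-1}$-Lipschitzian gradient. Let
$\sL\in\R^{M\times N}$ be nonzero, let $\sA_0\in\R^{K\times N}$, and set
$\sA=D\sA_0$, where $D$ is diagonal and positive definite. The task is to
minimize $f+g\circ\sL+h\circ\sA$, assuming that the system
\begin{equation}\label{e:KKT}
\sv\in\partial f(\sx),\qquad\su\in\partial g(\sL\sx),\qquad
\sv+\sL^*\su+\sA^*\nabla h(\sA\sx)=0
\end{equation}
has a solution.
\end{pro}

By FPIHF for Problem~\ref{prob:comp} we mean Algorithm~\ref{algo} in
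$\HH=(\R^N\oplus\R^M)\oplus\R^K$, with $L=\|\sL\|$ and
\begin{equation}\label{e:product}
\begin{cases}
A\colon(\sx,\su,\sw)\mapsto
\partial f(\sx)\times\partial g^*(\su)\times\{0\}\\
B\colon(\sx,\su,\sw)\mapsto(\sL^*\su,-\sL\sx,0)\\
C\colon(\sx,\su,\sw)\mapsto(0,0,\nabla h(\sw))\\
V=\menge{(\sx,\su,\sw)}{\sw=\sA\sx}.
\end{cases}
\end{equation}

\begin{prop}\label{p:comp}
The following hold for FPIHF applied to Problem~\ref{prob:comp}.
\begin{enumerate}
\item\label{p:c1} The fixed points of $T$ are the vectors
$(\sx,\su,\sA\sx)+\gamma Q(\sv,0,0)$, where $(\sx,\su,\sv)$ solves
\eqref{e:KKT}.
\item\label{p:c2} The estimates \eqref{e:main} and \eqref{e:rate} hold
with a constant $\Gamma$ that depends only on
$(\sA_0,\sL,\gamma,\beta,\mu)$.
\item\label{p:c3} Write $x_n=(\sx_n,\su_n,\sw_n)$, let $\pp_n$ and
$\sr_n$ be the first two components of $p_n$, and write
$v_n=(\sv_n,\st_n,0)$. Then $\sv_n\in\partial f(\pp_n)$,
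$\sr_n\in\partial g(\st_n)$, $\|x_n-p_n\|\le\rho_n$, and there exists
$\eta_n\in\R^K$ such that
\begin{equation}\label{e:aKKT}
\big(\sv_n+\sL^*\su_n+\sA^*\eta_n,\ \st_n-\sL\sx_n,\
\nabla h(\sw_n)-\eta_n\big)=(x_n-p_n)/\gamma.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Since $g^*$ is separable, \eqref{e:product} is an instance of
Problem~\ref{prob:main} with $m=N+M$, $k=K$, and
$V_0=\{(\sx,\su,\sw)\mid\sw=\sA_0\sx\}$. We have
$V^\bot=\{(-\sA^*\eta,0,\eta)\mid\eta\in\R^K\}$. Hence \ref{p:c1} and
\ref{p:c3} follow from Proposition~\ref{p:basic}\ref{p:b1}\&\ref{p:b2},
and \ref{p:c2} follows from Theorem~\ref{teo:main} and
Corollary~\ref{c:rate}.
\end{proof}

Item \ref{p:c3} shows that $\rho_n$ controls the error in the optimality
conditions, with no factor $\|\sA\|$.

\section{Constrained total variation least squares}\label{sec:TV}

In this section we consider \eqref{e:TV}, where $\alpha_1,\alpha_2>0$,
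$\bb\in\R^K$, $\sL\in\R^{M\times N}$ is any nonzero matrix, and
$\Omega\subset\R^N$ is a compact box with $0\in\inte\Omega$. This is
Problem~\ref{prob:comp} with $f=\iota_\Omega$, $g=\alpha_2\|\cdot\|_1$,
$h=\alpha_1\|\cdot-\bb\|^2/2$, and $\mu=\beta^{-1}=\alpha_1$. The system
\eqref{e:KKT} has a solution because $\Omega$ is compact and $g$ and $h$
are finite. We fix $\gamma\in\left]0,\chi\right[$ and start FPIHF at
$z_0=0$. All constants, including those implied by $\lesssim$, $\gtrsim$,
and $O(\cdot)$, depend only on
$(\sA_0,\sL,\bb,\Omega,\alpha_1,\alpha_2,\gamma)$.

\begin{prop}\label{p:TV}
For every positive definite diagonal matrix $D$ and every $n\in\N$, FPIHF
applied to \eqref{e:TV} with $\sA=D\sA_0$ satisfies
$\rho_n\lesssim1/(n+1)$.
\end{prop}

\begin{proof}
Let $(\sx,\su,\sv)$ solve \eqref{e:KKT} and set $\sw=\sA\sx$. Then
$\sx\in\Omega$ and $\|\su\|_\infty\le\alpha_2$, and comparison with the
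point $0$ gives $\|\sw-\bb\|\le\|\bb\|$. Since $0\in\inte\Omega$,
\[
\|\sv\|\lesssim\scal{\sv}{\sx}
=-\alpha_2\|\sL\sx\|_1-\alpha_1\scal{\sw-\bb}{\sw}
\le\alpha_1\|\bb\|^2/4.
\]
Thus $\dist(0,\Fix T)\lesssim1$, and Proposition~\ref{p:comp} applies.
\end{proof}

Now let $\sA=\kappa\sA_0$. We also allow the change of variable
$\sx\mapsto s\sx$, with $s\ge1$, which turns \eqref{e:TV} into
\begin{equation}\label{e:TVs}
\min_{\sx\in s\Omega}\Big(\frac{\alpha_1}{2}
\Big\|\frac{\kappa}{s}\sA_0\sx-\bb\Big\|^2
+\frac{\alpha_2}{s}\|\sL\sx\|_1\Big).
\end{equation}
We apply FPIHF to \eqref{e:TVs} with $f=\iota_{s\Omega}$,
$g=(\alpha_2/s)\|\cdot\|_1$, and $D=(\kappa/s)\id$. Neither $\chi$ nor
the cost of an iteration depends on $s$, and $s=1$ is the method tested
in \cite{BCRT}.

For every sign vector $\pi\in\{-1,0,1\}^M$, define
\begin{align*}
\sE_\pi&=\menge{\sx\in\R^N}{\pi_j(\sL\sx)_j\ge0\text{ if }\pi_j\ne0,\ \
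(\sL\sx)_j=0\text{ if }\pi_j=0},\\
\sF_\pi&=\menge{\su\in\R^M}{\|\su\|_\infty\le\alpha_2,\ \
\su_j=\alpha_2\pi_j\text{ if }\pi_j\ne0}.
\end{align*}
We assume that
\begin{equation}\label{e:generic}
\ran\sA_0=\R^K,\quad\ker\sA_0\cap\ker\sL=\{0\},\quad\dim\ker\sL<K,\quad
\bb\notin\bigcup_\pi\bdry(\sA_0\sE_\pi).
\end{equation}
The boundary of a convex set is Lebesgue null. Hence \eqref{e:generic}
holds almost surely when $\sL$ is the discrete gradient, $2\le K<N$, and
$(\sA_0,\bb)$ has a density, as in the experiments of \cite{BCRT}.

\begin{teo}\label{teo:TV}
Suppose that \eqref{e:generic} holds. There exist $\kappa_0\ge1$,
$c\ge1$, and $\theta\in\left]0,1\right[$ with the following properties.
Let $\kappa\ge\kappa_0$ and $s\in[1,\sqrt\kappa]$, let $(z_n)_{n\in\N}$
be generated by FPIHF for \eqref{e:TVs}, let $\bar z$ be its limit, and
write $P\bar z=(\bar\sx,\bar\su,\bar\sw)$.
\begin{enumerate}
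\item\label{t:1} For every $n\in\N$,
$\|z_n-\bar z\|\le c\,\theta^{\,n-c\kappa/s^2}$.
\item\label{t:2} If $n\le\kappa/(cs^2)$, then
$\|\su_n-\bar\su\|_\infty\ge\|\bar\su\|_\infty/2>0$ and
$\rho_n\ge s/(c\kappa)$.
\item\label{t:3} Suppose that $s=1$ and that no point minimizes both
$\|\sL\cdot\|_1$ and $\|\sL\cdot\|$ over $\{\xi\mid\sA_0\xi=\bb\}$. If
$n\le\kappa/c$, then
$\max_{0\le j\le2}\|\sx_{n+j}-\bar\sx\|\ge\|\bar\sx\|/c$.
\end{enumerate}
\end{teo}

\begin{proof}
Set $\lambda=\kappa/s$, so that $\lambda\ge\sqrt\kappa\ge s$, and set
$d_n=\dist(z_n,\Fix T)$. We increase $\kappa_0$ finitely many times. By
\eqref{e:generic}, there is an open ball $U$ centered at $\bb$ that is
either contained in or disjoint from each of the cones $\sA_0\sE_\pi$. It
is disjoint from the proper subspace $\sA_0\sE_0=\sA_0(\ker\sL)$. We
shall also use that, for all $\sx\in\R^N$ and $\varphi\in\R^K$,
\begin{equation}\label{e:inj}
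\|\sx\|\lesssim\|\sL\sx\|+\|\sA_0\sx\|\qquad\text{and}\qquad
\|\varphi\|\lesssim\|\sA_0^*\varphi\|.
\end{equation}

\emph{Step 1: the fixed points.} Let $(\sx,\su,\sv)$ solve \eqref{e:KKT}
for \eqref{e:TVs}, set $\sw=\lambda\sA_0\sx$, and let $\sA_0^\dagger$ be
the pseudoinverse of $\sA_0$. For large $\kappa$, the point
$\sA_0^\dagger\bb/\lambda$ belongs to $\Omega\subset s\Omega$ and has
objective value $O(1/\kappa)$. Hence
$\|\sw-\bb\|\lesssim1/\sqrt\kappa$ and $\|\sL\sx\|\lesssim1/\lambda$, and
\eqref{e:inj} gives $\|\sx\|\lesssim1/\lambda$. For large $\kappa$ we
deduce that $\sx\in\inte\Omega$, so $\sv=0$. We also get $\sw\in U$, so
$\sL\sx\ne0$. Thus every fixed point has the form $(\sx,\su,\sw)$, with
\begin{equation}\label{e:fix}
\|\sx\|\lesssim1/\lambda,\qquad\|\su\|_\infty=\alpha_2/s,\qquad
\|\sw-\bb\|\lesssim1/\sqrt\kappa.
\end{equation}
In particular, $\|\bar z-(0,0,\bb)\|\lesssim1/s$ and
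$\|z_n\|\le2\|\bar z\|\lesssim1$.

\emph{Step 2: the first iterations.} Since $\gamma<2/\alpha_1$, we have
$\theta_0=\max\{|1-\gamma\alpha_1|,1/2\}<1$. Define the bounded sequence
\[
\tilde z_n=\big(0,0,\bb-(1-\gamma\alpha_1)^n\bb\big).
\]
It satisfies $\tilde z_0=0$, $B\tilde z_n=0$,
$J_{\gamma A}\tilde z_n=\tilde z_n$, and
$\tilde z_{n+1}=\tilde z_n-\gamma C\tilde z_n$. For every $\sw\in\R^K$ we
have $(\sA_0^\dagger\sw/\lambda,0,\sw)\in V$, and so
$\|Q(0,0,\sw)\|\lesssim\|\sw\|/\lambda$. Evaluating \eqref{e:vars} and
\eqref{e:T} at $z=\tilde z_n$, we find successively
\[
x=\tilde z_n+O(1/\lambda),\qquad p=\tilde z_{n+1}+O(1/\lambda),\qquad
T\tilde z_n=\tilde z_{n+1}+O(1/\lambda).
\]
The operator $T$ is nonexpansive, and $z\mapsto p$ has a Lipschitz
constant independent of $\kappa$ and $s$. Therefore
\begin{equation}\label{e:start}
\|z_n-\tilde z_n\|\lesssim n/\lambda\qquad\text{and}\qquad
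\|p_n-\tilde z_{n+1}\|\lesssim(n+1)/\lambda.
\end{equation}

\emph{Step 3: an error bound.} We show that there is a constant
$\delta\in\left]0,1\right]$ such that
\begin{equation}\label{e:EB}
\rho_n\le\delta/\lambda\quad\Rightarrow\quad d_n\lesssim\rho_n.
\end{equation}
In this step the implied constants are also independent of $\delta$.
Suppose that $\rho_n\le\delta/\lambda$, drop the index $n$, and set
$\varphi=\lambda\eta$. By Proposition~\ref{p:comp}\ref{p:c3},
\begin{equation}\label{e:small}
\|\sx-\pp\|+\|\su-\sr\|+\|\st-\sL\sx\|+\|\sv+\sL^*\sr+\sA_0^*\varphi\|
+\|\alpha_1(\sw-\bb)-\varphi/\lambda\|\lesssim\rho.
\end{equation}
We have $\rho\le\delta/s$, $\|\sr\|\lesssim1/s$, and
$\|\sA_0\sx\|=\|\sw\|/\lambda\lesssim1/\lambda$. Hence \eqref{e:inj}
gives $\|\varphi\|\lesssim\|\sv\|+1/s$ and
$\|\sx\|\lesssim\|\st\|+1/\lambda$. Since $\sv\in N_{s\Omega}\pp$ and
$\sr\in\partial g(\st)$,
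\begin{align*}
\|\sv\|+\frac{\|\st\|}{s}
&\lesssim\scal{\sv}{\pp}+\scal{\sr}{\st}\\
&=\scal{\sv+\sL^*\sr+\sA_0^*\varphi}{\sx}-\scal{\varphi}{\sA_0\sx}
+\scal{\sv}{\pp-\sx}+\scal{\sr}{\st-\sL\sx}\\
&\lesssim\frac{\delta\|\st\|}{s}+\frac{\|\sv\|}{\lambda}
+\frac1{s\lambda}.
\end{align*}
For small $\delta$ and large $\kappa$, the first two terms on the right
are absorbed by the left-hand side. We get $\|\st\|\lesssim1/\lambda$,
and then $\|\sx\|+\|\pp\|\lesssim1/\lambda$. Thus $\pp\in\inte\Omega$ and
$\sv=0$ for large $\kappa$. It follows that $\|\varphi\|\lesssim1$ and
$Qv=0$. By \eqref{e:vars}, the latter gives $\gamma\|y\|=\|Qe\|\le\rho$.

Next we correct the dual variables. Let $\pi$ be the sign vector of
$\st$. Then $s\sr\in\sF_\pi$ and
$\|\sL^*(s\sr)+\sA_0^*(s\varphi)\|\lesssim s\rho\le\delta$. The sets
$\sL^*\sF_\pi+\ran\sA_0^*$ are closed and finite in number. Hence, if
$\delta$ is small, the one corresponding to our $\pi$ contains $0$. We
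apply Proposition~\ref{p:hoffman} at $(s\sr,s\varphi)$ and divide by $s$.
This provides $(\hat\su,\hat\varphi)$ such that
\begin{equation}\label{e:dualfix}
s\hat\su\in\sF_\pi,\qquad\sL^*\hat\su+\sA_0^*\hat\varphi=0,\qquad
\|\hat\su-\sr\|+\|\hat\varphi-\varphi\|\lesssim\rho.
\end{equation}

Finally we correct the primal variables. Set
$\hat\sw=\bb+\hat\varphi/(\alpha_1\lambda)$. Then
$\|\hat\sw-\sw\|\lesssim\rho$ and $\|\hat\sw-\bb\|\lesssim1/\lambda$. By
\eqref{e:small}, $\sx$ violates the constraints defining $\sE_\pi$ by
$O(\rho)$, so $\dist(\sx,\sE_\pi)\lesssim\rho$. Since
$\sw=\lambda\sA_0\sx$ and $\sE_\pi$ is a cone,
\[
\dist(\bb,\sA_0\sE_\pi)\lesssim\|\bb-\sw\|+\lambda\rho
\lesssim1/\lambda+\delta.
\]
For small $\delta$ and large $\kappa$, the ball $U$ therefore meets
$\sA_0\sE_\pi$, and so $\hat\sw\in U\subset\sA_0\sE_\pi$. Hence the
system $\hat\sx\in\sE_\pi$, $\sA_0\hat\sx=\hat\sw/\lambda$ is consistent.
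Its matrix does not depend on $\kappa$ or $s$, so
Proposition~\ref{p:hoffman} provides a solution with
$\|\hat\sx-\sx\|\lesssim\rho$. For large $\kappa$ we have
$\hat\sx\in\Omega$. By \eqref{e:dualfix},
$\hat\su\in\partial g(\sL\hat\sx)$ and
$\sL^*\hat\su+\lambda\sA_0^*\nabla h(\hat\sw)=0$. Thus
$(\hat\sx,\hat\su,\hat\sw)$ is a fixed point at distance $O(\rho)$ from
$z$, and \eqref{e:EB} is proved. From now on $\delta$ is fixed.

\emph{Step 4: proof of \ref{t:1}.} By Step~1 and \eqref{e:start},
\begin{equation}\label{e:dn}
d_n\lesssim\theta_0^n+n/\lambda+1/s.
\end{equation}
Let $n_1$ be the smallest integer in $\N$ with $\theta_0^{n_1}\le1/s$. If
$n\le n_1$, then $1/\lambda\le1/s\le\theta_0^{n-1}$, and \eqref{e:dn}
gives $d_n\lesssim(n+1)\theta_0^n\lesssim\theta_0^{n/2}$.

Now apply Proposition~\ref{p:comp}\ref{p:c2} to the sequence started at
$z_{n_1}$. Since $\Gamma$ is independent of $\kappa$ and $s$, we obtain
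\[
(\forall j\in\N)\quad\rho_{n_1+j}\lesssim\frac{1/s+n_1/\lambda}{j+1}.
\]
Hence there are a constant $c_3\ge1$ and an integer $n_2$, with
$n_1\le n_2\le c_3(\lambda/s+n_1)$, such that $\rho_n\le\delta/\lambda$
for every $n\ge n_2$. For such $n$, \eqref{e:main} and \eqref{e:EB} yield
\[
d_{n+1}^2\le d_n^2-\rho_n^2/\Gamma\le\theta_1^2d_n^2,
\]
where $\theta_1\in[\sqrt{\theta_0},1[$ is a constant. As
$(d_n)_{n\in\N}$ is nonincreasing, we conclude that
\[
(\forall n\in\N)\quad d_n\lesssim\theta_1^{\,\min\{n,n_1\}+(n-n_2)_+}.
\]
The exponent equals $n$ if $n\le n_1$, and it is at least
$n_1+(n-n_2)/c_3$ otherwise. In both cases it is at least
$n/c_3-\lambda/s$. By nonexpansiveness, $\|z_n-\bar z\|\le2d_n$. Since
$\lambda/s=\kappa/s^2$, assertion \ref{t:1} holds with
$\theta=\theta_1^{1/c_3}$ and any sufficiently large $c$.

\emph{Step 5: proof of \ref{t:2}.} The second component of $z_n$ is
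$\su_n$, so \eqref{e:start} gives $\|\su_n\|\lesssim n/\lambda$. If $c$
is large and $n\le\lambda/(cs)$, then
$\|\su_n\|_\infty\le\alpha_2/(2s)$. In view of \eqref{e:fix}, this proves
the first claim and shows that $d_n\ge\alpha_2/(2s)$. By \eqref{e:EB},
either $\rho_n>\delta/\lambda$ or $\rho_n\gtrsim1/s\ge1/\lambda$. In both
cases $\rho_n\gtrsim s/\kappa$.

\emph{Step 6: proof of \ref{t:3}.} Here $\lambda=\kappa$. If $c$ and
$\kappa_0$ are large and $n\le\kappa/c+1$, then \eqref{e:start} gives
$\pp_n\in\inte\Omega$ and $\|\sr_n\|_\infty<\alpha_2$, and so $v_n=0$.
Let $\sq_n$ be the first component of $Pp_n$, let $\Pi$ be the projection
onto $\ker\sA_0$, and set $G=(\id+\kappa^2\sA_0^*\sA_0)^{-1}$. Then
\begin{align*}
\Pi(\sx_n-\sx_{n+1})&=\gamma\Pi\sL^*\sr_n,&
\su_{n+1}&=\su_n+\gamma\sL\sq_n,\\
\sr_n&=\su_n+\gamma\sL\sx_n,&
\sx_{n+1}&=\sq_n-\gamma^2G\sL^*\sL\sx_n.
\end{align*}
The first two identities are the projection of the second identity in
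\eqref{e:res} onto $\ker\sA_0\times\R^M\times\{0\}\subset V$. The third
comes from \eqref{e:aKKT}. The fourth comes from \eqref{e:algo}, because
the first component of $P(\xi,\su,0)$ is $G\xi$. Eliminating $\su$,
$\sr$, and $\sq$, we find, for $n\le\kappa/c$,
\[
\Pi(2\sx_{n+1}-\sx_n-\sx_{n+2})
=\gamma^2\Pi\sL^*\sL\big(2\sx_{n+1}-\sx_n+\gamma^2G\sL^*\sL\sx_n\big).
\]
Set $\epsilon_n=\max_{0\le j\le2}\|\sx_{n+j}-\bar\sx\|$ and
$\psi=\Pi\sL^*\sL\bar\sx$. Since $\|G-\Pi\|\lesssim\kappa^{-2}$ and
$\|\bar\sx\|\lesssim1/\kappa$, we obtain
\begin{equation}\label{e:psi}
\|\psi\|\le\|(\id+\gamma^2\Pi\sL^*\sL\Pi)\psi\|
\lesssim\epsilon_n+\kappa^{-3}.
\end{equation}

Suppose that $\kappa\|\psi\|\to0$ along a sequence $\kappa\to+\infty$. By
\eqref{e:fix} we may assume that $\kappa\bar\sx\to\xi$, where
$\sA_0\xi=\bb$ and $\Pi\sL^*\sL\xi=0$. Thus $\xi$ minimizes
$\|\sL\cdot\|$ over $\sA_0^{-1}(\bb)$. On the other hand, if
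$\sA_0\xi_1=\bb$, comparing $\bar\sx$ with $\xi_1/\kappa$ in \eqref{e:TV}
gives $\|\sL(\kappa\bar\sx)\|_1\le\|\sL\xi_1\|_1$ for large $\kappa$.
Hence $\xi$ also minimizes $\|\sL\cdot\|_1$ over $\sA_0^{-1}(\bb)$,
contrary to the assumption. Therefore $\|\psi\|\gtrsim1/\kappa$ for large
$\kappa$, and \eqref{e:psi} yields
$\epsilon_n\gtrsim1/\kappa\gtrsim\|\bar\sx\|$.
\end{proof}

\begin{cor}\label{c:count}
Suppose that \eqref{e:generic} holds and that $s=1$. Let
$n_\kappa(\varepsilon)$ be the first index $n$ such that
$\rho_n\le\varepsilon$. For $\kappa\ge\kappa_0$ and
$\varepsilon\in\left]0,1\right]$,
\[
n_\kappa(\varepsilon)\lesssim
\min\Big\{\frac1\varepsilon,\ \kappa+\log\frac1\varepsilon\Big\},
\qquad\text{and}\qquad
n_\kappa(\varepsilon)>\frac\kappa c\quad\text{if}\quad
\varepsilon<\frac1{c\kappa}.
\]
In particular, $\sup_{\kappa\ge\kappa_0}n_\kappa(\varepsilon)$ has exact
order $1/\varepsilon$ as $\varepsilon\to0$, and the order $1/n$ in
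\eqref{e:rate} and in Proposition~\ref{p:TV} is optimal.
\end{cor}

\begin{proof}
Combine Proposition~\ref{p:TV},
Theorem~\ref{teo:TV}\ref{t:1}\&\ref{t:2}, and
$\rho_n\le2\|z_n-\bar z\|$. For the last assertion, take
$\kappa=1/(2c\varepsilon)$.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item With $s=\sqrt\kappa$, Theorem~\ref{teo:TV}\ref{t:1} reads
$\|z_n-\bar z\|\lesssim\theta^n$. Thus a solution to \eqref{e:TV} and its
image under $\sA$ are found within $\varepsilon\le1/2$ in
$O(\log(1/\varepsilon))$ iterations, uniformly in $\kappa\ge\kappa_0$.
Since $\bar\sx$ and $\bar\su$ have norm of order $1/\sqrt\kappa$, a
\emph{relative} error $\varepsilon$ in both variables takes
$O(\log(\kappa/\varepsilon))$ iterations. With $s=1$, the same goal
requires a number of iterations of order $\kappa$ for small fixed
$\varepsilon$, by \ref{t:2}. Under the assumption of \ref{t:3}, so does
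keeping the relative error of the primal variable below $\varepsilon$.

\item The assumption in \ref{t:3} also holds almost surely in the model
described after \eqref{e:generic}. Let $\xi$ be the minimizer of
$\|\sL\cdot\|$ over $\sA_0^{-1}(\bb)$. Each jump $(\sL\xi)_j$ is a
rational function of $(\sA_0,\bb)$. It is not identically zero, since two
rows of $\sA_0$ can prescribe $\xi_j$ and $\xi_{j+1}$. Hence almost surely
no jump vanishes. Then $\xi$ can minimize $\|\sL\cdot\|_1$ only if
$\ran\sA_0^*$ contains one of the nonzero vectors $\sL^*\pi$, with
$\pi\in\{-1,1\}^{N-1}$. This has probability zero because $K<N$.

\item The condition $0\in\inte\Omega$ cannot be omitted. Let $s=1$ and
$0\in\Omega\subset\left[0,+\infty\right[^N$. Suppose that $\sA_0$ is
surjective with nonnegative entries and that $\bb$ has a negative entry.
At every fixed point $x+\gamma y$ we have $\|x\|\lesssim1$, and
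$\eta=\alpha_1(\sw-\bb)$ satisfies $\|\eta\|\gtrsim1$. By \eqref{e:res},
$y+Q(B+C)x=(-\kappa\sA_0^*\eta,0,\eta)$, so
$\dist(0,\Fix T)\gtrsim\kappa$ for large $\kappa$. Step~2 remains valid
and gives $\|z_n\|\lesssim1+n/\kappa$. Hence halving the distance to
$\Fix T$ takes at least a constant times $\kappa^2$ iterations, although
the step-size is still independent of $\kappa$.
\end{enumerate}
\end{rem}

\end{document}
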